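# Rigidity and expressivity of spectral Onsager dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral Onsager models write an evolution equation as $\partial_tu=-[\mathcal M(u)+\mathcal W(u)]\,\delta V/\delta u$, where $\mathcal M$ and $\mathcal W$ are Fourier multipliers that may depend on the whole state. We ask which partial differential equations this state dependence makes representable. For translation-invariant scalar equations we prove that it adds none, except in the evolution of the spatial mean. The result covers smooth nonlinearities of any order in any dimension, makes no ansatz on the energy, and comes with an algebraic membership test. The obstruction is local in state space. Viscous Burgers, damped KdV, the thin-film equation, and Allen–Cahn in a moving frame have no representation on any open set of states. The same holds for the Euler and Navier–Stokes equations, even with matrix multipliers. For Navier–Stokes we also find a transition in approximability. At small Reynolds number every Galerkin truncation can be approximated arbitrarily well. At large Reynolds number, in two and three dimensions, every model makes an error comparable to the entire nonlinear term.

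## 1. Introduction

Structure-preserving learning fixes a class of equations with good properties and lets data select a member. Its guarantees are useful only if the class contains, or nearly contains, the system under study. Training cannot settle this point, since a poor fit may come from the optimizer, the data, or the class itself.

Li, Zhu and Li [1] recently proposed the class
$$
\partial_tu=G(u)=-[\mathcal M(u)+\mathcal W(u)]\frac{\delta V}{\delta u} \tag{1.1}
$$
on the torus. Here $\mathcal M(u)$ is a positive semi-definite Fourier multiplier and $\mathcal W(u)$ is a skew one. Their network lets each multiplier be a function of the entire state. This looks like a large freedom, since it provides one unknown function on state space for every frequency. Yet all their scalar PDE examples have constant multipliers. Their one example with a state-dependent operator is Navier–Stokes, for which they claim only the dissipation structure, and the operator used there is not a multiplier. This suggests a question.

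> Which PDEs can be written in the form (1.1) with state-dependent multipliers, for some energy, but not with constant ones?

In this paper we show that among translation-invariant scalar PDEs there are none, once the equation for the spatial mean is set aside (Theorem 4.2). An example shows that the mean is a true exception. A representation on any open set, however small, already determines a constant rational multiplier, which can be read off from the second derivative of $G$ (Theorem 4.1). We then exclude the Euler and Navier–Stokes equations for every energy (Theorem 4.3), and determine the order of their distance to the class at small and at large Reynolds number (Theorem 4.4).

The rigidity comes from having infinitely many modes. Positivity forces reciprocity relations between modes whose velocities vanish. Near any smooth state, the velocities of a few high modes can be made to vanish at negligible cost. Since a differential operator has a polynomial symbol, the resulting relations propagate back to all frequencies.

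Section 2 reviews earlier work. Section 3 fixes the hypotheses and proves the reciprocity relation. Section 4 states the main results, Section 5 applies them, and Section 6 concludes. The longer arguments are outlined in the text and proved in full in Appendix A.

## 2. Related works

When the operator is unrestricted, Onsager and gradient structures are flexible. OnsagerNet [2] works with full state-dependent matrices. Bárta, Chill and Fašangová [3] showed that an ODE with a strict Lyapunov function is a gradient system away from its equilibria. Brooks and Maas [4] characterized when the metric extends across nondegenerate equilibria, through a symmetry condition on the linearization. Dietert [5] used such a condition to show that entropic gradient structures force Markov chains to be reversible.

Diagonal operators are related to the ordinal potential games of Monderer and Shapley [6], with Fourier modes as players. The closest precedent for our Lemma 3.3 is due to Ewerhart [7], who derived necessary conditions on cross-derivatives at points where at least two first-order conditions hold. Our elimination of the multipliers follows Kolmogorov's cycle criterion for reversibility [8]. In the inverse problem of the calculus of variations, the Helmholtz condition and the homotopy formula are classical [9], and Fels and Yasar [10] study variational differential operators for scalar evolution equations. That theory assumes local functionals and operators. We assume locality only of the equation.

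For the class (1.1), the analysis in [1] gives uniqueness of constant factorizations, but no criterion for the existence of a factorization. Sulskis and Ravi [11] report empirical limits on the expressivity of a related architecture. Their multipliers are composed with state-dependent projections, so our theorems do not apply to it. We know of no earlier classification or approximation lower bound for (1.1).

## 3. Spectral factorizations

### 3.1 Structural hypotheses

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carry normalized measure. Put $e_k=e^{\mathrm ik\cdot x}$ and $D=-\mathrm i\nabla$, and write $u_k$ for Fourier coefficients. States are smooth real scalar fields, with coefficients in $F_k=\mathbb C$. For fluids they are smooth real divergence-free fields of mean zero, with coefficients in $F_k=\{v\in\mathbb C^d:k\cdot v=0\}$. Hermitian products $\langle\cdot,\cdot\rangle$ are linear in the first argument.

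Let $\mathcal P$ be the space of states that are trigonometric polynomials, and $\mathcal P_N$ the subspace with frequencies $|k|_\infty\le N$. Throughout, $U$ is a nonempty set of states that is open in the $C^\infty$ topology.

**Definition 3.1.** An *admissible pair* on $U$ consists of $V:U\cap\mathcal P\to\mathbb R$ and maps $L_k:U\cap\mathcal P\to\operatorname{End}_{\mathbb C}(F_k)$ such that

1. $L_{-k}=\overline{L_k}$ and $L_k+L_k^*\ge0$;
2. on each $U\cap\mathcal P_N$, every $L_k$ is continuous and $V$ has a locally Lipschitz gradient.

Define $\mu_k$ by $V'(u)h=\sum_k\langle\mu_k(u),h_k\rangle$. The pair is a *spectral factorization* of $G$ if
$$
G_k(u)=-L_k(u)\mu_k(u)\qquad(u\in U\cap\mathcal P) \tag{3.1}
$$
for all $k\ne0$. It is *full* if (3.1) also holds for $k=0$, and *constant* if the $L_k$ do not depend on $u$.

Here $L_k$ is the symbol of $\mathcal M+\mathcal W$. Every model satisfying the hypotheses of [1] on a Sobolev space gives a full spectral factorization. We drop coercivity and all bounds uniform in $k$, as the PDE examples of [1] also require. Our exclusion results therefore apply to that class as well. We do not assume that $V$ or $L_k$ is translation invariant.

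**Hypothesis 3.2 (Locality).** The state is scalar and $G(u)=g\big((\partial^\alpha u)_{|\alpha|\le m}\big)$ for a smooth real function $g$.

### 3.2 Reciprocity at quiet modes

Let $A_{kl}(u):F_l\to F_k$ be the Fourier blocks of the linearization $G'(u)$. Call a mode $k\neq0$ *quiet* at $u$ if $G_k(u)=0$ and the real-linear map $G_k'(u):\mathcal P\to F_k$ is onto.

**Lemma 3.3 (Reciprocity).** Let $G$ be smooth, and suppose that an admissible pair satisfies (3.1) for the modes $k$ and $l$, which may coincide. If both are quiet at $u\in U\cap\mathcal P$, then $L_k(u)$ and $L_l(u)$ are invertible and
$$
A_{kl}(u)L_l(u)^*=L_k(u)A_{lk}(u)^*. \tag{3.2}
$$

*Proof.* Work in $\mathcal P_N$ with $N$ large. By (3.1), $\operatorname{Re}\langle\mu_k,G_k\rangle\le0$. Evaluate this at $u+th$, divide by $t$, and let $t\to0$ from both sides. This gives $\operatorname{Re}\langle\mu_k(u),G_k'(u)h\rangle=0$ for all $h$, so $\mu_k(u)=0$. Hence $\mu_k(u+h)=O(|h|)$, and continuity of $L_k$ yields
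$$
G_k'(u)h=-L_k(u)\mu_k(u+h)+o(|h|).
$$
The range of $L_k(u)$ therefore contains that of $G_k'(u)$, so $L_k(u)$ is invertible. The same formula now shows that $\mu_k$ is differentiable at $u$, with derivative $-L_k(u)^{-1}G_k'(u)$. The same holds for $l$.

Restrict $V$ to variations in the modes $\pm k,\pm l$. Its gradient is differentiable at $u$, so its Hessian there is symmetric by Young's theorem on mixed derivatives. In Fourier blocks this reads $L_k^{-1}A_{kl}=(L_l^{-1}A_{lk})^*$. ∎

## 4. Theoretical analysis

### 4.1 Local rigidity

Assume Hypothesis 3.2. Let $p,q$ be nonzero coprime polynomials such that the differential operators $p(D),q(D)$ have real coefficients. We call $r=p/q$ a *symmetrizer* of $G$ on $U$ if
$$
q(D)\,G'(u)\,p(D)^*\quad\text{is symmetric for every }u\in U. \tag{4.1}
$$
This is the Helmholtz condition for $r(D)^{-1}G$, with denominators cleared.

Write $Ju(x)$ for the jet of order $2m$ of $u$ at $x$, and $g_{\alpha\beta}$ for the second partial derivatives of $g$ evaluated along $u$. Integration by parts gives
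$$
A_{kl}'(u)h=\int E_{Ju(x)}(k,l)\,e_{l-k}(x)\,h(x)\,dx, \tag{4.2}
$$
where
$$
E_{Ju}(\xi,\eta)=\sum_{\alpha,\beta}(\mathrm i\eta)^\alpha(\mathrm i\xi-\mathrm i\eta-\partial)^\beta g_{\alpha\beta}.
$$
For each jet $J$, this is a polynomial in the real variables $\xi,\eta$, and $\overline{E_J(\xi,\eta)}=E_J(-\xi,-\eta)$. Put $E_J^*(\xi,\eta)=\overline{E_J(\eta,\xi)}$. Differentiating (4.1) shows that a symmetrizer satisfies
$$
E_J(\xi,\eta)=\frac{r(\xi)}{\overline{r(\eta)}}\,E_J^*(\xi,\eta) \tag{4.3}
$$
at every jet of every $u\in U$. One jet with $E_J\not\equiv0$ thus determines $r$ up to a real factor.

**Theorem 4.1 (Local rigidity).** Assume Hypothesis 3.2, and suppose that an admissible pair on $U$ satisfies (3.1) for all but finitely many $k$. If $u^*\in U$ and $G''(u^*)\ne0$, then $G$ has a symmetrizer on a neighborhood of $u^*$. If $U=C^\infty(\mathbb T^d)$ or $g$ is real analytic, it is a symmetrizer on all of $C^\infty(\mathbb T^d)$.

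*Proof sketch.* Shift four modes to high frequency and make them quiet. Eliminating the multipliers from (3.2) gives a quartic identity for $G'(u)$, which is polynomial in the shift and so holds at all frequencies. Varying $u$ at four separate points of the torus shows that $E_J/E_J^*$ is independent of $J$ and has the form (4.3). The full proof is in Appendix A.1. ∎

In particular, an analytic non-affine equation without a global symmetrizer has no spectral factorization on any open set.

### 4.2 Classification of scalar equations

Call a mode $k\ne0$ *frozen* if $G_k\equiv0$. Call it *isolated* if $G_k(u)=\sigma_ku_k$ for a constant $\sigma_k\neq0$ and $A_{lk}\equiv0$ for all $l\ne k$. Call every other nonzero mode *active*.

**Theorem 4.2 (State dependence adds no equations).** Under Hypothesis 3.2, the following are equivalent on $U=C^\infty(\mathbb T^d)$.

1. $G$ has a spectral factorization.
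2. $G$ has a constant spectral factorization.
3. $G$ is affine, or it has a symmetrizer $r=p/q$ with $p(k)q(k)\ne0$ and $\operatorname{Re}r(k)\ge0$ at every active mode $k$.

If $G$ conserves the spatial mean, these factorizations can be taken full.

*Proof sketch.* Theorem 4.1 supplies $r$. At states with a short spatial period, the velocities of all modes outside a sublattice vanish. Lemma 3.3 then controls the zeros, poles and sign of $r$ at low frequencies. Conversely, the homotopy formula constructs an energy from $r$. The full proof is in Appendix A.2. ∎

Condition 3 involves no unknown functional. One computes $r$ from (4.3) and checks it.

### 4.3 Incompressible fluids

Let $\mathbb P$ be the Leray projector and
$$
G(u)=\nu\Delta u-\mathbb P(u\cdot\nabla u),\qquad \nu\ge0,\quad d\ge2. \tag{4.4}
$$
This equation is nonlocal, and for $d\ge3$ the multipliers are matrices. Taking determinants in (3.2) handles both features.

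**Theorem 4.3.** The vector field (4.4) has no spectral factorization on any open set $U$, even if finitely many modes are exempted from (3.1).

*Proof.* For $k\neq l$, put $n=k-l$, $a=u_n$ and $s=a\cdot l=a\cdot k$. With $\mathbb P_k$ the orthogonal projection onto $F_k$,
$$
A_{kl}v=-\mathrm i\,\mathbb P_k\big[sv+(n\cdot v)a\big]. \tag{4.5}
$$
Give each $F_k$ a real orthonormal basis which, followed by $k/|k|$, is positively oriented. By the cofactor formula, for any matrix $T$ the map $\mathbb P_kT:F_l\to F_k$ has determinant $l^{\mathsf T}\operatorname{adj}(T)k/(|k||l|)$. For $T=sI+an^{\mathsf T}$, the relation $a\cdot n=0$ gives $\operatorname{adj}T=s^{d-1}I-s^{d-2}an^{\mathsf T}$. Therefore
$$
\det A_{kl}=(-\mathrm is)^{d-1}\,\frac{|l|^2-|k-l|^2}{|k||l|}. \tag{4.6}
$$

Choose $u\in U\cap\mathcal P$ whose coefficients at $(0,j,0,\dots,0)$, $j=1,2,3$, have nonzero first components. Let $k_j=(t,j,0,\dots,0)$ for $j=0,1,2,3$. For large integers $t$ we have $G_{k_i}(u)=0$ and $A_{k_i,-k_j}=0$, while $A_{k_ik_j}$ is invertible for $i\ne j$ by (4.6). All four modes are thus quiet. By (3.2) and (4.6), for $i\neq j$,
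$$
\varrho_{ij}:=\frac{t^2+2ij-i^2}{t^2+2ij-j^2}=(-1)^{d-1}\frac{\det L_{k_i}}{\overline{\det L_{k_j}}}.
$$
Hence $\varrho_{02}\varrho_{13}=\varrho_{03}\varrho_{12}$, that is,
$$
t^2(t^2+5)(t^2-9)=(t^2+3)(t^2-3)(t^2-4).
$$
This reduces to $t^2=-1$, a contradiction. ∎

### 4.4 Approximation

Suppose that a sequence of models has $V$, its gradient and each $L_k$ uniformly bounded and uniformly Lipschitz on a Sobolev ball. By Arzelà–Ascoli and a diagonal argument, a subsequence converges on every $\mathcal P_N$ to an admissible pair. Excluded equations can therefore be approached only by models whose bounds degenerate. For Navier–Stokes, the success of such models depends on the Reynolds number.

Let $|u|_*=\sum_n|n||u_n|$. For $G$ as in (4.4), define
$$
\operatorname{err}_N(R)=\inf_{(V,L)}\ \sup_{u\in\mathcal P_N,\ |u|_*<R}\ \max_{0<|k|_\infty\le N}\big|G_k(u)+L_k(u)\mu_k(u)\big|.
$$
The infimum runs over all admissible pairs on $\{|u|_*<R\}$, with no bound on their size or regularity constants. The ratio $R/\nu$ serves as a Reynolds number.

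**Theorem 4.4 (Transition in approximability).**

1. If $0<R\le\nu/4$, then $\operatorname{err}_N(R)=0$ for every $N$.
2. For $d\in\{2,3\}$ there are absolute constants $c,\Lambda>0$ such that
$$
cR^2\le\operatorname{err}_N(R)\le R^2\qquad\text{whenever } N\ge3,\ \nu\geq 0,\ R>\Lambda\nu.
$$

*Proof sketch.* At small amplitude the linearization is diagonally dominant, and a smoothed version of $\sum_k|G_k|$ serves as an energy. At large amplitude we use that an admissible energy cannot increase when each mode runs at its own nonnegative speed. Suitable speeds steer every point of a certain shell into its interior. The energy then has a critical point in the shell, where the true velocity is large. The full proof is in Appendix A.3. ∎

The Stokes equation already achieves the upper bound $R^2$. At large Reynolds number, no model in the class improves by more than a constant factor on discarding the nonlinearity.

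## 5. Examples

### 5.1 Applying the test

**Corollary 5.1.** Let $G(u)=\sum_jP_j(D)f_j(u)$ be a non-affine finite sum, with smooth real functions $f_j$ and real differential operators $P_j(D)$. Then $G$ has a global symmetrizer if and only if
$$
G(u)=c+\sigma(D)u-r(D)f(u)
$$
for a constant $c$, a smooth real function $f$, and real differential operators $\sigma(D),r(D)$ such that $\sigma/r$ is real-valued.

*Proof.* At a jet with value $s$, we have $E_J(\xi,\eta)=b_s(\xi):=\sum_jP_j(\xi)f_j''(s)$. By (4.3), $b_s/r$ is a real constant, which we call $-f''(s)$. In particular $r$ is a polynomial. Integrating twice in $s$ gives the stated form. For that form, (4.1) says exactly that $\sigma/r$ is real. ∎

The equations below are analytic, so each negative verdict holds on every open set of states.

| Dynamics | $G(u)$ | Candidate $r$ | Factorization |
|---|---|---|---|
| Allen–Cahn | $\Delta u+u-u^3$ | $1$ | yes |
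| Cahn–Hilliard | $\Delta(u^3-u-\Delta u)$ | $\lvert\xi\rvert^2$ | yes |
| KdV | $-u_{xxx}-6uu_x$ | $\mathrm i\xi$ | yes |
| Moving-frame Allen–Cahn | $\Delta u+u-u^3+\partial_1u$ | $1$ | no |
| Viscous Burgers | $u_{xx}-uu_x$ | $\mathrm i\xi$ | no |
| Damped KdV | $-u_{xxx}-6uu_x-u$ | $\mathrm i\xi$ | no |
| Kuramoto–Sivashinsky | $-u_{xxxx}-u_{xx}-uu_x$ | $\mathrm i\xi$ | no |
| Convective Cahn–Hilliard | $(u^3-u-u_{xx})_{xx}+uu_x$ | none | no |

**Example 5.2 (Variable mobility).** Let $G(u)=\nabla\cdot\big(b(u)\nabla(f(u)-\Delta u)\big)$ with $b$ nonconstant. Take a constant state $s$ with $b'(s)\ne0$, and restrict $\xi,\eta$ to a coordinate axis. The part of $E_J$ of top degree is $-b'(s)\xi^2(\xi^2-3\xi\eta+3\eta^2)$. Condition (4.3) implies the polynomial identity (A.2) below, which passes to this restriction and to top-degree parts. So
$$
\phi(\xi,\eta)=\frac{\xi^2-3\xi\eta+3\eta^2}{\eta^2-3\xi\eta+3\xi^2}
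$$
would satisfy $\phi(1,2)\phi(2,4)=\phi(1,4)\phi(2,2)$. The two sides are $49$ and $37/7$. There is thus no global factorization, and none on any open set if $b,f$ are analytic. This covers the thin-film equation $\partial_tu=-\nabla\cdot(u^3\nabla\Delta u)$, although it is a gradient flow on positive states.

### 5.2 Role of the hypotheses

**The mean is exceptional.** The equation $\partial_tu=u_{xxx}+u_x^2$ has the full factorization
$$
V=\int\big(\tfrac12u_{xx}^2-\tfrac13u_x^3-u\big),\qquad L_k=\mathrm i/k\ \ (k\neq0),\qquad L_0=\int u_x^2.
$$
It has no constant full one. In such a factorization $\mu_0$ would depend on $u_1$, while $\mu_1$ would not depend on $u_0$.

**Locality is needed.** The field $G(u)=-(1+\int u^4)u$ factors with $V=\frac12\int u^2$. At $u=\cos x$ we have $A_{13}\ne0=A_{31}$, so symmetry of the Hessian rules out constant multipliers.

**Positivity is needed.** Without it, any scalar $G$ factors through a linear $V$ with all $\mu_k\ne0$, by taking $L_k=-G_k/\mu_k$.

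**Infinitely many modes are needed.** Suppose that $G_k(u^*)\ne0$ for all $k$ in a finite symmetric set. Then $\mu_k=-G_k(u^*)$ and $L_k=G_k(u)/G_k(u^*)$ factor those modes near $u^*$. Theorem 4.1 has no analogue for a fixed truncation.

## 6. Conclusion

For translation-invariant scalar PDEs, state-dependent and constant multipliers represent the same equations on all nonzero modes. Adding viscosity to a nonlinear conservation law, or a drift to Allen–Cahn, already leaves the class. Incompressible fluids lie outside it too, and at large Reynolds number they remain far from it whatever the size of the network. Exact models of these systems need operators that couple different frequencies.

These results have limits. We do not classify general systems, and the energy in Theorem 4.2 need not be coercive. Theorem 4.4 concerns vector fields on a ball, so it does not preclude a good fit along particular trajectories. Its constants $c,\Lambda$ come from compactness, and we have not located the transition.

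## Appendix A. Detailed proofs

We use two elementary facts repeatedly. First, a nonzero polynomial cannot vanish on a coset of a full-rank lattice. We call a choice *generic* if it avoids the zeros of some nonzero polynomial. Second, finitely many smooth functions with nonzero differentials at a point are all nonzero at some nearby point, as one sees by moving in a direction outside their kernels.

In A.1 and A.2 we write $B_{kl}=\overline{A_{lk}}$. Formula (4.2) holds for $B_{kl}$ with $E^*$ in place of $E$.

### A.1 Proof of Theorem 4.1

**Step 1: a cycle identity.** We claim that for all $u\in U$ and all $k,l,k',l'\in\mathbb Z^d$,
$$
A_{kl}A_{k'l'}B_{kl'}B_{k'l}=B_{kl}B_{k'l'}A_{kl'}A_{k'l}. \tag{A.1}
$$
By density we may take $u\in U\cap\mathcal P$. We may also assume that $G'(u)=\sum a_\alpha\partial^\alpha$ is nonzero, of exact order $s$. Choose $\zeta\in\mathbb Z^d\setminus\{0\}$ with $a:=\sum_{|\alpha|=s}a_\alpha\zeta^\alpha\not\equiv0$.

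Let $K=\{k,l,k',l'\}$. The matrix $((a^2)_{i-j})_{i,j\in K}$ is invertible, being the Gram matrix of the independent functions $ae_j$. Fix $\beta\in\mathcal P$ so close to $a$ that $T=((a\beta)_{i-j})_{i,j\in K}$ is invertible. For large integers $t$ and $z\in\mathbb C^K$, set
$$
w_z=2\beta\operatorname{Re}\sum_{j\in K}z_je_{j+t\zeta},\qquad
\Phi_t(z)=(\mathrm it)^{-s}\big(G_{j+t\zeta}(u+w_z)\big)_{j\in K}.
$$
Since $G(u)$ is smooth, $\Phi_t(0)=O(t^{-\infty})$, meaning that it decays faster than every power of $t$. Moreover,
$$
G'(u)(\beta e_{\pm(j+t\zeta)})=(\pm\mathrm it)^s\big(a\beta+O(1/t)\big)e_{\pm(j+t\zeta)}
$$
uniformly in $x$. The terms with the minus sign contribute $o(1)$ to $\Phi_t'(0)$ by the Riemann–Lebesgue lemma. Hence $\Phi_t'(0)\to T$.

We have $\|w_z\|_{C^m}\le Ct^m|z|$, and so $\|\Phi_t''\|\le Ct^{2m}$ for $|z|\le t^{-m}$. Thus $\Phi_t'\to T$ uniformly on $|z|\le t^{-2m-1}$. For large $t$, the map $z\mapsto z-T^{-1}\Phi_t(z)$ is a $\frac12$-contraction of that ball into itself. Its fixed point satisfies $z=O(t^{-\infty})$.

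The state $v=u+w_z$ is then $O(t^{-\infty})$-close to $u$ in every $C^n$, so $v\in U\cap\mathcal P$ for large $t$. Each mode $j+t\zeta$, $j\in K$, is quiet at $v$, because $\Phi_t(z)=0$ and $\Phi_t'(z)$ is invertible. For these modes Lemma 3.3 gives $A_{ij}=(L_i/\overline{L_j})B_{ij}$ at $v$. Hence (A.1) holds at $v$ with all indices shifted by $t\zeta$.

The shifted entries are $O(t^m)$, and they change by $O(t^{-\infty})$ between $v$ and $u$. So the shifted identity holds at $u$ up to $O(t^{-\infty})$. But
$$
A_{i+t\zeta,\,j+t\zeta}(u)=\sum_\alpha(a_\alpha)_{i-j}\big(\mathrm i(j+t\zeta)\big)^\alpha
$$
is a polynomial in $t$. The defect is therefore a polynomial that tends to zero, and it vanishes identically. Setting $t=0$ proves (A.1).

**Step 2: separating the jets.** For jets $J_1,\dots,J_4$, define the polynomial
$$
\begin{aligned}
Q(J_1,J_2,J_3,J_4)={}&E_{J_1}(k,l)E_{J_2}(k',l')E^*_{J_3}(k,l')E^*_{J_4}(k',l)\\
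&-E^*_{J_1}(k,l)E^*_{J_2}(k',l')E_{J_3}(k,l')E_{J_4}(k',l).
\end{aligned}
$$
We claim that
$$
Q(J_1,J_2,J_3,J_4)\equiv0\quad\text{whenever all }J_a\text{ are jets of one }u\in U. \tag{A.2}
$$

Take $h_1,\dots,h_4$ with disjoint supports, and apply $\partial_{t_1}\cdots\partial_{t_4}|_{t=0}$ to (A.1) at $u+\sum t_ah_a$. By locality, each factor is a sum of functions of a single $t_a$. Each factor must therefore receive exactly one derivative. Let the $h_a$ tend to point masses at distinct points $x_a$, and put $J_a=Ju(x_a)$. By (4.2),
$$
\sum_{\pi\in S_4}Q(J_{\pi1},J_{\pi2},J_{\pi3},J_{\pi4})\exp\Big(\mathrm i\sum_an_a\cdot x_{\pi a}\Big)=0,
$$
where $(n_1,n_2,n_3,n_4)=(l-k,\ l'-k',\ l'-k,\ l-k')$.

The set of data $(x_a,J_a)_{a\le4}$ with distinct points that are realized by some $u\in U$ is open. Indeed, nearby data are reached by adding small cut-off polynomials. We may thus vary the points over an open set while keeping the jets fixed. For generic $k,l,k',l'$ the $n_a$ are distinct, so the 24 exponentials are linearly independent on that set. Every coefficient then vanishes. This proves (A.2) for distinct points, and continuity covers coinciding points.

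**Step 3: a common ratio.** Suppose that $u\in U$ has a jet $J$ with $E_J\not\equiv0$, and let $\rho_u=E_J/E_J^*$. The identities $Q(J,J,J,J)=0$ and $Q(J',J,J,J)=0$ give
$$
\rho_u(\xi,\eta)\rho_u(\xi',\eta')=\rho_u(\xi,\eta')\rho_u(\xi',\eta),\qquad E_{J'}=\rho_uE_{J'}^* \tag{A.3}
$$
for every jet $J'$ of $u$. In particular, $\rho_u$ does not depend on the choice of $J$.

Since $G''(u^*)\ne0$, there are two points $x\ne y$ at which $E_{Ju^*}\not\equiv0$. Let $\chi$ be a cutoff equal to $1$ near $x$ and to $0$ near $y$. For $u$ in a small convex neighborhood $U'\subset U$ of $u^*$, we have $E_{Ju(x)}\not\equiv0$ and $v=u^*+\chi(u-u^*)\in U$. The state $v$ shares its jet at $x$ with $u$, and its jet at $y$ with $u^*$. Thus $\rho_u=\rho_v=\rho_{u^*}=:\rho$.

If $U=C^\infty$, any two jets belong to one state, and we take $U'=C^\infty$. In both cases $E_J=\rho E_J^*$ for all jets of states in $U'$.

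**Step 4: the form of the ratio.** By (A.3), $\rho=r_1(\xi)/r_2(\eta)$ with $r_1,r_2$ rational. The identity $\rho(\xi,\eta)\overline{\rho(\eta,\xi)}=1$ forces $r_2=c\,\overline{r_1}$ with $|c|=1$. Multiplying $r_1$ by a unimodular constant, we obtain $\rho=r_1(\xi)/\overline{r_1(\eta)}$. This determines $r_1$ up to a real factor.

Since $\overline{\rho(-\xi,-\eta)}=\rho(\xi,\eta)$, it follows that $\overline{r_1(-\xi)}=\epsilon r_1(\xi)$ with $\epsilon=\pm1$. So $r_1$ or $\mathrm ir_1$ is a rational function of $\mathrm i\xi$ with real coefficients. Call that function $r=p/q$, in lowest terms. Then $\rho=\epsilon\,r(\xi)/\overline{r(\eta)}$. Put $S(u)=q(D)G'(u)p(D)^*$. By (4.2), $S-\epsilon S^*$ is constant on $U'$.

To see that $\epsilon=1$, consider the trilinear form
$$
\tau(h_1,h_2,h_3)=\int h_3\;q(D)G''(u^*)\big[p(D)^*h_1,\,p(D)^*h_2\big].
$$
It is symmetric in $h_1,h_2$, and exchanging $h_1,h_3$ multiplies it by $\epsilon$. These two transpositions are conjugate in $S_3$, so $\epsilon=-1$ would force $\tau=0$. However, for some $j$ the polynomial $(l,n)\mapsto\langle G''(u^*)[e_l,e_n],e_{l+n+j}\rangle$ is nonzero. It stays nonzero after multiplication by $q(l+n+j)p(-l)p(-n)$. Hence $\tau\ne0$ and $\epsilon=1$.

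**Step 5: the constant vanishes.** Let $Z$ be the constant value of $S-S^*$ on $U'$. Small translates of $u^*$ lie in $U'$, so $Z$ commutes with small translations and is diagonal. Thus $A_{ij}=\rho(i,j)B_{ij}$ on $U'$ whenever $i\ne j$ and $pq$ vanishes at neither index.

For generic $k,k',l'$, the functions $B_{k'l'}$, $B_{kl'}$ and $B_{k'k}$ have nonzero differentials at $u^*$. They are therefore all nonzero at some $u\in U'$. There, (A.1) with $l=k$ becomes
$$
A_{kk}\,\rho(k',l')=B_{kk}\,\rho(k,l')\rho(k',k).
$$
This says that $A_{kk}\overline{r(k)}=r(k)B_{kk}$, so $Z_{kk}=0$. As $Z_{kk}$ is a polynomial in $k$, we conclude that $Z=0$. This proves (4.1) on $U'$.

If $g$ is analytic, the coefficients of $S-S^*$ at each point of the torus are analytic along every line of states through $u^*$. They therefore vanish at every state. ∎

### A.2 Proof of Theorem 4.2

The implication $2\Rightarrow1$ is trivial.

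**Proof of $1\Rightarrow3$.** Let $G$ be non-affine, with global symmetrizer $r=p/q$ from Theorem 4.1. By (4.3),
$$
q(\xi)E_J(\xi,\eta)p(-\eta)=p(\xi)E_J^*(\xi,\eta)q(-\eta).
$$
By coprimality, both $p(\xi)$ and $q(-\eta)$ divide every $E_J$.

Write $j\leftarrow l$ if $E_J(j,l)\ne0$ for some jet $J$. This holds for generic $(j,l)$, and it implies $p(j)\ne0$ and $q(l)\ne0$. If it fails, $A_{jl}$ is constant by (4.2). For $j\ne l$ that constant is zero, since $G'(0)$ is diagonal.

Fix an active mode $k$ and a prime $n>2|k|$, and let $\Gamma=k+n\mathbb Z^d$. We need two facts about states that are $2\pi/n$-periodic in every variable.

*(a) At such a state, $j\in\Gamma$ is quiet if $A_{jl}\neq0$ for some $l\in\Gamma$.* The set $\Gamma$ is disjoint from both $n\mathbb Z^d$ and $-\Gamma$. Periodicity gives $G_j=0$ and $A_{j,-l}=0$, so $G_j'$ maps $ze_l+\bar ze_{-l}$ to $A_{jl}z$.

*(b) Given finitely many pairs $j\leftarrow l$ in $\Gamma$, some periodic $u\in\mathcal P$ has $A_{jl}(u)\ne0$ for all of them.* Take a smooth periodic state that realizes the relevant jets. Each density in (4.2) is then periodic and nonzero, so each $A_{jl}$ has a nonzero differential along periodic directions. Perturb the state and truncate its Fourier series.

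Suppose first that $k\leftarrow l$ holds for no $l$. Then $G_k=\sigma_ku_k$, and $\sigma_k\ne0$ because $k$ is not frozen. As $k$ is not isolated, $l\leftarrow k$ holds for some $l$, hence for generic $l\in\Gamma$. By (a) and (b), there is a state at which $k$ and $l$ are quiet and $A_{lk}\ne0=A_{kl}$. This contradicts Lemma 3.3.

Therefore $k\leftarrow l$ for generic $l$. For generic $l\in\Gamma$ we can choose $l'\in\Gamma$ so that $k,l,l'$ are distinct, $pq$ is nonzero at $l$ and $l'$, and
$$
k\leftarrow l,\qquad k\leftarrow l',\qquad l\leftarrow l',\qquad l'\leftarrow l.
$$
At the state $u$ given by (b), all three modes are quiet. Lemma 3.3 gives $A_{lk}(u)\ne0$, so $l\leftarrow k$ as well. Hence $p(k)q(k)\ne0$.

Put $c_j=L_j(u)/r(j)\neq0$ for these three modes. Comparing (3.2) with (4.1) gives
$$
c_k=\overline{c_l},\qquad c_k=\overline{c_{l'}},\qquad c_l=\overline{c_{l'}}.
$$
So $c_k=c_l$ is real, and positivity of the multipliers yields
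$$
\operatorname{Re}r(k)\,\operatorname{Re}r(l)\ge0\qquad\text{for generic }l\in k+n\mathbb Z^d. \tag{A.4}
$$

If $\operatorname{Re}r\equiv0$, we are done. Otherwise take two active modes $k,k'$ and distinct large primes $n,n'$. By the Chinese remainder theorem, $k+n\mathbb Z^d$ and $k'+n'\mathbb Z^d$ intersect in a coset of $nn'\mathbb Z^d$. A generic $l$ in this coset has $\operatorname{Re}r(l)\ne0$ and satisfies (A.4) for both modes. Thus $\operatorname{Re}r(k)$ and $\operatorname{Re}r(k')$ cannot have opposite signs. Replacing $r$ by $-r$ if necessary proves condition 3.

**Proof of $3\Rightarrow2$.** Let $\mathcal A$ and $\mathcal I$ be the sets of active and isolated modes. Both are symmetric, and $\mathcal A$ is empty if $G$ is affine. On $\mathcal I$ choose signs $\epsilon_k=\epsilon_{-k}$ with $\epsilon_k\operatorname{Re}\sigma_k\le0$. Set $L_k=r(k)$ on $\mathcal A$, $L_k=-\epsilon_k\sigma_k$ on $\mathcal I$, and $L_k=0$ elsewhere. With $\Pi$ the projection onto the active modes, define for $u\in\mathcal P$
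$$
V(u)=-\int_0^1\sum_{k\in\mathcal A}\frac{G_k\big(u-(1-t)\Pi u\big)}{r(k)}\,\overline{u_k}\,dt+\frac12\sum_{k\in\mathcal I}\epsilon_k|u_k|^2.
$$
This function is real and smooth on each $\mathcal P_N$.

By (4.1), the matrix $(A_{kl}/r(k))_{k,l\in\mathcal A}$ is Hermitian. The Poincaré lemma in the active variables, with the others as parameters, gives $\mu_k=-G_k/r(k)$ on $\mathcal A$. The integral does not depend on the isolated modes, so $\mu_k=\epsilon_ku_k$ on $\mathcal I$. Hence (3.1) holds for all $k\ne0$. It also holds for $k=0$ when $G_0\equiv0$. ∎

### A.3 Proof of Theorem 4.4

**Part 1.** It suffices to construct a pair on the ball in $\mathcal P_N$. One then composes it with the projection onto $\mathcal P_N$ and sets the remaining multipliers to zero. Below, all mode indices satisfy $0<|k|_\infty\le N$. For $\eta>0$, put
$$
V=\sum_k\sqrt{|G_k|^2+\eta^2},\qquad \theta_k=\frac{G_k}{\sqrt{|G_k|^2+\eta^2}}.
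$$
Then $\mu_k=\sum_lA_{lk}^*\theta_l$. We have $A_{kk}=-\nu|k|^2$, and (4.5) gives
$$
\sum_{l\ne k}\|A_{lk}\|\le\sum_{n\neq0}(|k|+|n|)|u_n|\le2|k|R\le\tfrac12\nu|k|^2.
$$
If $|G_k|\ge\eta$, then $|\theta_k|\ge2^{-1/2}$, and so
$$
\operatorname{Re}\langle\mu_k,G_k\rangle\le-\nu|k|^2|G_k|\big(|\theta_k|-\tfrac12\big)<0.
$$
Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Define
$$
L_kv=-\chi(|G_k|/\eta)\,\frac{\langle v,G_k\rangle}{\langle\mu_k,G_k\rangle}\,G_k,
$$
with $L_k=0$ where $|G_k|\le\eta$. This pair is admissible, and $|G_k+L_k\mu_k|=(1-\chi)|G_k|\le2\eta$. Let $\eta\to0$.

**Part 2.** For the upper bound, take $V=\frac12\int|u|^2$ and $L_k=\nu|k|^2$, and note that $|(u\cdot\nabla u)_k|\le|u|_*^2$. We prove the lower bound for $d=3$. For $d=2$, omit the third components.

*Step 1: a linear subsystem.* Let $k=(2,1,0)$ and $l=(1,2,0)$. Let $u^*$ be the real field whose only modes are $\pm(k-l)$ and $\pm(k+l)$, with
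$$
u^*_{k-l}=\tfrac53(1,1,0),\qquad u^*_{k+l}=(-1,1,0).
$$
For $y=(z,w)\in F_k\times F_l$, put $v_y=2\operatorname{Re}(ze_k+we_l)$. We regard $F_k$ and $F_l$ as real Euclidean spaces.

The frequencies of $u^*$ have even coordinate sum, and those of $v_y$ have odd coordinate sum. The $k$ and $l$ coefficients of the Euler field at $u^*+v_y$ are therefore exactly linear in $y$. They have the form $X(y)=(Cw,C'z)$, where $Cw=A_{kl}w+A_{k,-l}\bar w$.

The horizontal part of $v_y$ is a planar divergence-free eigenfield of the Laplacian, hence a steady Euler flow. As $u^*$ is horizontal,
$$
-\int(u^*\cdot\nabla v_y+v_y\cdot\nabla u^*)\cdot v_y=\int u^*\cdot(v_y\cdot\nabla v_y)=0.
$$
This gives $C'=-C^{\mathsf T}$.

By (4.5), $C$ preserves the splitting into vertical and horizontal complex lines. On each line it acts as $w\mapsto\alpha w+\beta\bar w$, with singular values $\big||\alpha|\pm|\beta|\big|$. On the vertical line, $(|\alpha|,|\beta|)=(5,1)$. On the horizontal line, (4.6) with $d=2$ gives $(3,13/5)$. The singular values $s_j$ of $C$ are thus $6$, $4$, $28/5$ and $2/5$. They are distinct, and $|X(y)|\ge\frac25|y|$.

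*Step 2: steering.* For a continuous field $Y=(Y_1,Y_2)$ and a continuous control $\vartheta:[0,1]\to[-1,1]$, consider
$$
\dot z=(1+\vartheta(t))\,Y_1(y),\qquad\dot w=Y_2(y). \tag{A.5}
$$
For $Y=X$ we have $\frac d{dt}|y|^2=2\vartheta\operatorname{Re}\langle z,Cw\rangle$. When also $\vartheta=0$, singular value coordinates split the system into harmonic oscillators, and
$$
\operatorname{Re}\langle z,Cw\rangle=\tfrac12\sum_js_j\big(z_j(0)^2+w_j(0)^2\big)\sin(2s_jt+\varphi_j)=:\psi(t).
$$
The frequencies are distinct, so $\psi\not\equiv0$ on $[0,1]$ if $y(0)\ne0$. The control $\vartheta=\varepsilon\psi$ gives
$$
|y(1)|^2=|y(0)|^2+2\varepsilon\int_0^1\psi^2\,dt+O(\varepsilon^2).
$$
With a small $\varepsilon$ of suitable sign, each point of the shell $\Sigma=\{1\le|y|\le2\}$ is therefore steered into the interior of $\Sigma$, along a path in $\{|y|<3\}$.

By Peano's theorem and Grönwall's inequality, the same control works for nearby initial points and for all continuous $Y$ uniformly close to $X$. Only the Lipschitz constant of $X$ enters this estimate. By compactness of $\Sigma$, there is $\delta\in(0,\frac25)$ such that every point of $\Sigma$ can be so steered whenever $|Y-X|\le\delta$ on $\{|y|\le3\}$.

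*Step 3: a critical point.* Fix $R_0>\max_{|y|\le3}|u^*+v_y|_*$ and let $\lambda=R/R_0$. For $|y|\le3$, the state $u_y=\lambda(u^*+v_y)$ lies in $\mathcal P_3$ and satisfies $|u_y|_*<R$. Given an admissible pair with error $\mathcal E$, put
$$
Y(y)=-\lambda^{-2}(L_k\mu_k,\,L_l\mu_l)(u_y).
$$
Since $(G_k,G_l)(u_y)=\lambda^2X(y)-5\nu\lambda y$, we have
$$
|Y-X|\le\lambda^{-2}\big(\sqrt2\,\mathcal E+15\nu\lambda\big)\qquad\text{on }\{|y|\le3\}.
$$

Suppose that the right side is at most $\delta$. The function $y\mapsto V(u_y)$ has gradient $2\lambda(\mu_k,\mu_l)$. By positivity of $L_k$ and $L_l$, it does not increase along any solution of (A.5). Take a point where it attains its minimum over $\Sigma$, and steer that point into the interior. The endpoint is an interior minimizer, so $\mu_k=\mu_l=0$ there, and hence $Y=0$. This contradicts $|X|\ge\frac25>\delta$ on $\Sigma$.

Therefore $\sqrt2\,\mathcal E>\delta\lambda^2-15\nu\lambda$. The lower bound follows with $\Lambda=30R_0/\delta$ and $c=\delta/(2\sqrt2R_0^2)$. ∎
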